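\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\er}{\textup{er}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\alpha^{\textup{ad}}}
\newcommand{\fx}{\alpha^{\textup{fix}}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\E}{\mathbf{E}}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Whom to Label: Fixed Benchmarks Nearly Match\\ Adaptive Audits for Worst-Case Multiaccuracy}
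\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiaccuracy post-processing uses a labeled validation set to remove the bias of a black-box predictor on many overlapping subgroups. A small group is protected only if the validation set represents it, so one must decide whom to label. The choice can be made in advance, by sampling a fixed benchmark, or adaptively, by following the errors found so far. We determine how much adaptivity can gain when the population is finite and known and the labels are worst-case.

For any finite family of groups or real-valued tests, suppose that some adaptive procedure attains expected maximum bias $\alpha$ with $n$ labels. We prove that for every $m\ge 3n$, a fixed benchmark with $m$ labels attains
\[
O\left(\alpha\cdot\frac{\log m}{\log(m/n)}\right).
\]
The constant is universal: it does not depend on the population or on the number, sizes or dimension of the groups. The factor is optimal whenever also $m\ge n\log n$, even for groups of equal mass and audits with two rounds. The benchmark does not depend on the black box, and it supports a do-no-harm guarantee on every group in the family, however small. Our results concern the number of labels, not running time.
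\end{abstract}

\section{Introduction}

The Gender Shades study \cite{ppb} exposed large gaps in the accuracy of commercial classifiers across demographic groups. To do so, its authors first had to build a new benchmark, because the existing ones contained too few dark-skinned women. The choice of whom to label was what made the audit possible.

Kim, Ghorbani and Zou \cite{kgz}, building on \cite{multi}, showed that such a benchmark can be used for repair as well as diagnosis. From a black-box predictor and a small validation set, they produce a predictor that is \emph{multiaccurate}, meaning nearly unbiased on every group in a rich family. They also bound the harm done to groups that were already classified well. Both guarantees weaken in proportion to $1/\gamma$ on a group that makes up a $\gamma$ fraction of the validation distribution. Their paper points to two remedies. The validation distribution can be tilted toward underrepresented groups, and the auditor's findings can show where more data is needed.

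For a few disjoint groups, it is clear how to tilt the distribution. Multiaccuracy, however, is meant for enormous families of overlapping groups, such as those defined by trees or by halfspaces in a learned representation. For such families it is not clear what a balanced benchmark is. Nor is it clear that a benchmark should be chosen in advance at all. An adaptive audit can label a few individuals, see where the model fails, and spend its remaining labels there. In closely related estimation problems, this kind of adaptivity improves the error by a polynomial factor \cite{heinrich}. We ask whether, for every population and every family of groups, a single validation distribution competes with all adaptive audits.

\paragraph{Our contributions}
We show that it does, up to a small factor that we determine. Throughout, the population is finite and known, and only the labels are hidden. A procedure is judged by the expectation of its largest bias, under the worst labeling.

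Suppose an adaptive audit attains bias $\alpha$ with $n$ labels. Our main result (Theorem~\ref{thm:main}) gives, for every $m\ge3n$, a benchmark of $m$ labels that attains bias $O(\alpha\log m/\log(m/n))$. Thus $3n$ labels give bias $O(\alpha\log 3n)$, and $O(n^{1+\eps})$ labels give bias $O(\alpha/\eps)$ for $0<\eps\le1$. The benchmark consists of at most $2n$ designated individuals and independent draws from one distribution. The comparison holds separately for each population and family, with no dependence on their size or complexity. It also identifies the best achievable bias, up to a logarithmic factor in the bias and a factor of three in the labels, with a weighted Rademacher average in which no labels appear.

The loss is not an artifact of the proof. We construct groups of equal mass on which an audit with two rounds gains a factor $\Omega(\log m/\log(m/n))$ over every nonadaptive procedure, provided $m\ge\max\{3n,n\log n\}$ (Theorem~\ref{thm:gap}). For example, against a benchmark with $\log^2 n$ times as many labels, the largest possible advantage of adaptivity is $\Theta(\log n/\log\log n)$.

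Section~\ref{sec:setting} gives the setting, Section~\ref{sec:alg} the post-processing algorithm and its guarantees, and Section~\ref{sec:gap} the matching example. All proofs are in the appendix.

\section{Setting and benchmarks}\label{sec:setting}

\paragraph{High-level setting.}
Let $\X$ be a finite set of individuals with a known distribution $\D$. As in \cite{kgz}, the labels are given by an unknown function $y:\X\to\{0,1\}$, and we may evaluate a black box $f_0:\X\to[0,1]$. We assume nothing about $y$ or about its relation to $f_0$. The scarce resource is the number of values $y(x)$ that we read.

\paragraph{Additional notation.}
We write $\chi_S$ for the indicator of $S$, and $x\sim S$ for a draw from $\D$ conditioned on $S$. The rounding $\bar f$ of $f$ is the indicator of $f>1/2$, and $\er_S(f;y)=\Pr_{x\sim S}[\bar f(x)\ne y(x)]$. The inner product $\ip{a}{v}=\sum_x a(x)v(x)$ is unweighted, and products of functions are pointwise. The letter $\sigma$ denotes independent uniform signs. Logarithms are natural.

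\subsection{Multiaccuracy for groups of every size}

Let $\C\subseteq\R^\X$ be a finite nonempty family of tests, and let $A=\{c\cdot\D:c\in\C\}$ be the corresponding weight vectors. Define the seminorm
\[
\norm{v}_\C=\max_{c\in\C}\Big|\E_{x\sim\D}[c(x)v(x)]\Big|=\max_{a\in A}|\ip{a}{v}|.
\]
The \emph{bias} of $f$ is $\norm{f-y}_\C$. It is the least $\alpha$ for which $f$ is $\alpha$-multiaccurate for the tests and their negations.

We do not require the tests to be bounded by $1$. This lets us treat the \emph{group case}, in which $\G$ is a family of sets of positive mass and $\C=\{\chi_S/\D(S):S\in\G\}$. Then
\[
\norm{f-y}_\C=\max_{S\in\G}\Big|\E_{x\sim S}[f(x)-y(x)]\Big|,
\]
so every group gets the same guarantee per member, whatever its mass.

\subsection{Adaptive audits and fixed benchmarks}

\begin{definition}[Audit]
An \emph{audit with $n$ labels} is a randomized procedure that reads at most $n$ values of $y$ and outputs $f:\X\to[0,1]$. It may choose each query after seeing the earlier answers. It is \emph{nonadaptive} if the queries do not depend on the answers. Its \emph{error} is $\max_y\E\norm{f-y}_\C$. We write $\ad_n$ for the infimum of the error over all audits with $n$ labels, and $\fx_n$ for the infimum over nonadaptive ones.
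\end{definition}

Audits may be tailored to $\D$, $\C$ and $f_0$, and may use unlimited computation. Asking for a predictor is no real restriction. Given estimates of all the numbers $\ip{a}{y}$, the $f\in[0,1]^\X$ that fits them best in the maximum norm has bias at most twice their largest error, because $y$ is one of the candidates.

Our upper bound uses nonadaptive audits of the following simple form.

\begin{definition}[Benchmark]
A \emph{benchmark} consists of a set $H\subseteq\X$, a distribution $\mu$ on $\X\setminus H$, a sample size $s\ge1$, and a function $w_a:\X\setminus H\to\R$ for each $a\in A$. Its \emph{size} is $|H|+s$, and its \emph{width} is
\begin{equation}\label{eq:width}
\max_{a\in A}\sum_{x\notin H}|a(x)-\mu(x)w_a(x)|
\;+\;\E\max_{a\in A}\Big|\frac1s\sum_{j=1}^s\sigma_jw_a(x_j)\Big|,
\end{equation}
where $x_1,\dots,x_s$ are independent draws from $\mu$. We also allow $H=\X$, with $s=0$ and width $0$. Let $\rho_m$ be the infimum of the width over benchmarks of size at most $m$.
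\end{definition}

\paragraph{Remark on the weights.}
The choice $w_a=a/\mu$ is ordinary importance weighting, as in survey sampling \cite{ht}. The freedom to deviate from it is needed. Suppose $\D$ is uniform on $N$ individuals, and $\G$ contains every set that omits at most $\sqrt N$ of them. Every group mean is close to the population mean, so the problem is easy. Yet for any sample of size at most $\sqrt N$, some group omits the whole sample, and its importance-weighted estimate is $0$.

\section{Post-processing from a fixed benchmark}\label{sec:alg}

Algorithm~1 labels a benchmark and returns a predictor that agrees with the resulting estimates. Following \cite{kgz}, it treats the two sides of the decision boundary of $f_0$ separately.

\begin{figure}[ht]
\noindent\textbf{Algorithm 1:} \textsc{Benchmark Repair}

\smallskip
\noindent\fbox{\parbox{0.97\columnwidth}{
\textbf{Given:} a black box $f_0$ and a benchmark $(H,\mu,s,(w_a)_{a\in A})$.

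\smallskip
\textbf{Label:} the individuals in $H$, and independent draws $x_1,\dots,x_s\sim\mu$.

\smallskip
\textbf{Let:} $\X_b=\{x:\bar f_0(x)=b\}$ for $b\in\{0,1\}$, and
\[
\est_a(z)=\sum_{x\in H}a(x)z(x)+\frac1s\sum_{j=1}^sw_a(x_j)z(x_j),
\]
where the second term is omitted if $s=0$.

\smallskip
\textbf{Return:} a function $f:\X\to[0,1]$ whose restriction to each $\X_b$ minimizes
\[
\max_{a\in A}\big|\ip{a}{f\chi_{\X_b}}-\est_a(y\chi_{\X_b})\big|.
\]
}}
\end{figure}

\paragraph{Do no harm.}
The width of the benchmark controls both the bias of the output and the harm it can do. The second statement below is the do-no-harm guarantee of \cite{kgz}, with the same factor $3$ and with no lower bound on the mass of the group.

\begin{proposition}\label{prop:repair}
Fix $f_0$ and $y$, and run Algorithm~1 on a benchmark of width $\rho$. There is a random variable $\xi\ge0$ with $\E\xi\le8\rho$ such that $\norm{f-y}_\C\le\xi$. In the group case, moreover,
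\[
\er_S(f;y)\le3\cdot\er_S(f_0;y)+2\xi\qquad\text{for all }S\in\G.
\]
In particular, $\fx_m\le8\rho_m$.
\end{proposition}

\subsection{Formal guarantees against adaptive audits}

Our main theorem says that a good adaptive audit can exist only if a good benchmark does.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\X$ and $\C$ be finite, and suppose some audit with $n\ge1$ labels has error at most $\alpha$, where $\alpha>0$. Then for every integer $m\ge3n$ there is a benchmark of size at most $m$, with $|H|\le2n$, whose width is at most
\[
C\alpha\cdot\frac{\log m}{\log(m/n)}.
\]
\end{theorem}

We have not tried to optimize $C$, which is large. Together with Proposition~\ref{prop:repair}, the case $m=3n$ gives
\begin{equation}\label{eq:sandwich}
\frac{\rho_{3n}}{C\log 3n}\;\le\;\ad_n\;\le\;\fx_n\;\le\;8\rho_n
\end{equation}
for every population and family of tests. So minimizing \eqref{eq:width} is a nearly optimal rule for deciding whom to label.

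\paragraph{Finding the validation distribution.}
A natural way to defeat a given distribution $\mu$ is to hide one of many patterns in noisy labels, where $\mu$ sees too little of each pattern to identify it. This need not defeat an adaptive audit, which may locate the pattern and then sample only there. We prevent this by hiding many independent patterns at once. An accurate output identifies each pattern once the others are known, so the audit must gather information about all of them. If the patterns are spread evenly over the population, no query is very informative about them in total. Hence an accurate audit rules out every evenly spread collection of hard patterns. The minimax theorem then gives one distribution $\mu$ that sees enough of all of them.

The patterns overlap, and their sum need not be a valid mean for binary labels. We combine them with a bounded, monotone function whose total sensitivity is bounded at every input. This is what keeps the size of the population out of the bound.

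\paragraph{Finding the weights.}
We then use $\mu$ to approximate the tests at scales that decrease by a factor $R$. At each scale, a boosting procedure approximates all the tests by a limited number of functions. If it needed too many, their residuals would form a family of hard patterns that $\mu$ does not see. Each scale costs $O(\alpha)$ in bias, there are $O(1+\log n/\log R)$ scales, and $O(nR^5)$ samples suffice for all of them.

\section{When adaptivity helps}\label{sec:gap}

The cost of $O(\alpha)$ per scale cannot be avoided, even by nonadaptive audits more general than benchmarks.

\begin{theorem}\label{thm:gap}
For all integers $n\ge1$ and $m\ge3n$, there are a finite population and a family of groups of equal mass for which, in the group case,
\[
\fx_m\ge\frac14\qquad\text{and}\qquad
\ad_n\le C'\cdot\frac{\log\big((m/n)\log m\big)}{\log m}.
\]
Here $C'$ is universal, and the upper bound is attained with two rounds of queries.
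\end{theorem}

The population is divided into districts, which are arranged in $L$ levels. Low levels have many districts with simple subgroups, and high levels have few districts with complex subgroups. A group takes half of one district at each level. Its shape at any level names the districts that it uses at all lower levels. A small sample from a district cannot estimate the means of its subgroups, but it can list the few names for which some subgroup is unusual. The second round examines the named districts closely, which is cheap because they are simpler. For every group, at most one level is then poorly estimated, and the bias is $O(1/L)$. A nonadaptive audit cannot follow the names.

If $m/n\ge\max\{3,\log n\}$, then $\log m\le2m/n$, and so $\log((m/n)\log m)\le3\log(m/n)$. The two theorems therefore match.

\begin{corollary}\label{cor:sharp}
Let $m\ge\max\{3n,n\log n\}$. The least number $G$ such that $\fx_m\le G\cdot\ad_n$ for all finite populations and finite families of tests is
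\[
\Theta\left(\frac{\log m}{\log(m/n)}\right).
\]
The same holds for the group case alone.
\end{corollary}

\section{Discussion}

\subsection{Related works}

Multiaccuracy was introduced by H\'ebert-Johnson \emph{et al.}~\cite{multi} and developed as a post-processing method in \cite{kgz}. Work on its sample complexity has largely taken the sampling distribution as given, including the recent minimax rates for multicalibration and calibrated multiaccuracy \cite{collina,lu}. The closest work in this line is that of Hu, Peale and Reingold \cite{hpr}. They characterize the sample complexity under a given distribution by metric entropy, up to factors polynomial in the accuracy. They also prove a duality between the entropy of predictors and that of tests. We optimize the sampling distribution and compare it with every adaptive strategy.

Active and adaptive fairness audits are studied in \cite{yan,hartmann,ajarra,zhou}. Those works use assumptions on the model under audit, or have other goals such as detecting a failure mode, so their gains do not conflict with Theorem~\ref{thm:main}. In experimental design, the classical rule minimizes the largest variance of an estimate \cite{kw}. Combined with a union bound, it can lose a factor $\sqrt{\log|\C|}$, which is substantial for rich families. Katz-Samuels \emph{et al.}~\cite{katz} avoid the union bound in linear bandits by choosing designs that minimize a Gaussian width. The criterion \eqref{eq:width} is in the same spirit.

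Mathematically, our question belongs to the study of adaption in information-based complexity \cite{novak}. For a linear problem on a symmetric convex set of inputs, adaptivity improves the error of \emph{deterministic} algorithms by at most a factor of two \cite{gal}. Whether a constant bound holds for randomized algorithms was long open. Heinrich \cite{heinrich} showed that it does not, by finding polynomial gaps for vector-valued means with inputs in an $L_p$ ball, for finite $p$. Our results concern inputs in a cube, that is, an $L_\infty$ ball. They apply to every linear map from $\R^\X$ to a normed space, because every seminorm on $\R^\X$ is within a factor of two of some $\norm{\cdot}_\C$, and our estimates are valid for all inputs in $[0,1]^\X$. On cubes, then, the gap is unbounded but at most logarithmic, once the nonadaptive method is given three times as many evaluations. To our knowledge, neither statement was known.

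Several ingredients of the proofs are borrowed. The decomposition of divergence over adaptive queries is standard in bandit lower bounds \cite{auer}. Extracting one measure by a separation argument follows the pattern of Pietsch's domination theorem \cite{pietsch}. Passing scale by scale from the entropy of inputs to that of tests follows work on entropy duality \cite{bpst,hpr}. We combine it with the potential argument of \cite{ttv,multi} and with truncated chaining \cite{ossiander}. Replacing a class by a cover under a known distribution goes back to \cite{benedek}, and the collision statistic in Appendix~\ref{app:gap} adapts that of \cite{gr}. The main new steps are the monotone superposition in Lemma~\ref{lem:mu} and the construction behind Theorem~\ref{thm:gap}.

\subsection{Conclusion}

For a known population and worst-case labels, a well-designed benchmark protects every group in a family nearly as well as any adaptive audit. It can be designed before any label is seen and before the model is chosen.

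Three limits should be kept in mind. First, the comparison is between worst-case errors. An adaptive audit may do much better on particular labelings, or under a promise about $f_0$. Second, we prove that a good benchmark exists, but we do not show how to find it efficiently from an implicit description of the groups. Third, for $m$ close to $3n$ our bounds place the advantage of adaptivity between $\Omega(\log n/\log\log n)$ and $O(\log n)$. It would also be interesting to know whether two rounds of queries always come within a constant factor of full adaptivity.

\clearpage
\appendix

\paragraph{Appendix notation.}
Let $\clip_t(u)=\max\{-t,\min\{t,u\}\}$ and $\clip=\clip_1$. We use the \emph{contraction principle}: for any seminorm, $\E\norm{\sigma b}$ is nondecreasing in the absolute value of each coordinate of $b$. This holds because it is convex and even in each coordinate.

\section{Analysis of Algorithm 1}

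\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Fix $z\in[0,1]^\X$. The difference between $\ip{a}{z}$ and $\E\est_a(z)$ is at most the first term of \eqref{eq:width}. By symmetrization and contraction, $\E\max_a|\est_a(z)-\E\est_a(z)|$ is at most twice the second term. Hence
\[
\E\max_{a\in A}|\est_a(z)-\ip{a}{z}|\le2\rho.
\]
Apply this to $z=y\chi_{\X_b}$. Since $y$ is a candidate in the minimization that defines $f$, the quantity $\xi_b=\norm{(f-y)\chi_{\X_b}}_\C$ is at most twice the largest estimation error. So $\xi=\xi_0+\xi_1$ satisfies $\E\xi\le8\rho$ and $\norm{f-y}_\C\le\xi$.

In the group case, every $S\in\G$ satisfies
\[
\E_{x\sim S}|f-\bar f_0|=\E_{x\sim S}[f\chi_{\X_0}+(1-f)\chi_{\X_1}]
\le\E_{x\sim S}[y\chi_{\X_0}+(1-y)\chi_{\X_1}]+\xi=\er_S(f_0;y)+\xi.
\]
Wherever $\bar f\ne\bar f_0$ we have $|f-\bar f_0|\ge1/2$. So the two roundings differ on at most a $2(\er_S(f_0;y)+\xi)$ fraction of $S$, which gives the claim.
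\end{proof}

\section{From an adaptive audit to a benchmark}

Here we prove Theorem~\ref{thm:main}. Fix an audit with $n$ labels and error at most $\alpha$. We may assume that it never repeats a query. Its \emph{transcript} consists of its coins, queries and answers, and determines its output $f$. Put
\[
\Delta=6400\,\alpha.
\]

\subsection{The designated individuals}

After setting aside a few individuals, we can use the audit to estimate the mean of random labels.

\begin{lemma}\label{lem:noise}
There is a set $H$ with $|H|\le2n$ such that the following holds. If the labels are $0$ on $H$ and are independent outside $H$, with arbitrary means, then $\E\norm{f-\E y}_\C\le5\alpha$.
\end{lemma}

\begin{proof}
First let $y$ be uniform in $\{0,1\}^\X$. Let $U$ be the set of individuals that are not queried, and let $p(x)=\Pr[x\notin U]$. Since $\sum_xp(x)\le n$, the set $H=\{x:p(x)>1/2\}$ has at most $2n$ elements.

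Given the transcript, $y-f$ is distributed as a fixed vector plus $\sigma\chi_U/2$. Adding a fixed vector to a symmetric random vector cannot reduce its expected seminorm. Taking $\sigma$ independent of $U$, and using Jensen's inequality and then contraction, we get
\[
\alpha\ge\tfrac12\E\norm{\sigma\chi_U}_\C\ge\tfrac12\E\norm{\sigma(1-p)}_\C\ge\tfrac14\E\norm{\sigma\chi_{\X\setminus H}}_\C.
\]
Now let $y$ be as in the statement, and let $y'$ be an independent copy. Then
\[
\E\norm{y-\E y}_\C\le\E\norm{y-y'}_\C=\E\norm{\sigma\,|y-y'|}_\C\le4\alpha.
\]
Adding $\E\norm{f-y}_\C\le\alpha$ finishes the proof.
\end{proof}

Let $\X'=\X\setminus H$. If $\X'$ is empty, the theorem is immediate. Otherwise, we restrict all weight vectors to $\X'$ from now on, and extend vectors on $\X'$ by zero when taking $\norm{\cdot}_\C$.

For $\theta\in[-1/4,1/4]^{\X'}$, let $P_\theta$ be the law of the transcript when the labels are $0$ on $H$ and independent with means $1/2+\theta$ on $\X'$. Write $y_\theta$ for this vector of means on all of $\X$. The divergence between Bernoulli laws with means $p,q\in[1/4,3/4]$ is at most $(p-q)^2/(q(1-q))\le6(p-q)^2$. The chain rule therefore gives
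\begin{equation}\label{eq:kl}
\KL(P_\theta\,\|\,P_{\theta'})\le6\sum_{x\in\X'}P_\theta[x\text{ is queried}]\cdot(\theta(x)-\theta'(x))^2.
\end{equation}

\subsection{The validation distribution}

We first describe the function that combines overlapping patterns. For $u\in[-1,1]^J$, with Euclidean norm $|u|$, let
\[
\Phi(u)=\clip\left(\frac{u_1+\dots+u_J}{\max\{2,|u|\}}\right),
\]
and let $u^{-j}$ be $u$ with its $j$th coordinate set to $0$.

\begin{lemma}\label{lem:phi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] It is nondecreasing in each coordinate.
\item[(b)] For every $u$, we have $\sum_j(\Phi(u)-\Phi(u^{-j}))^2\le16$.
\item[(c)] If $|\sum_{k\ne j}u_k|\le1$ and $\sum_{k\ne j}u_k^2\le1$ for some $j$, then $\Phi(u)=\frac12\sum_ku_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(u)$ be the argument of $\clip$. Where $|u|<2$ we have $\partial_jF=1/2$. Where $|u|>2$ we have $\partial_jF=(1-Fu_j/|u|)/|u|$, which lies in $[0,2/|u|]$ if $|F|\le1$. Where $|F|>1$, the function $\Phi$ is locally constant. So along every coordinate line, $\Phi$ is Lipschitz and satisfies
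\[
0\le\partial_jF\cdot\mathbf 1[|F|<1]=\partial_j\Phi\le2/\max\{2,|u|\}
\]
almost everywhere. This proves (a). On the segment from $u$ to $u^{-j}$, the last denominator is at least $\max\{2,|u|-1\}\ge|u|/2$. Hence $|\Phi(u)-\Phi(u^{-j})|\le4|u_j|/|u|$ for $u\ne0$, which proves (b). In (c) we have $|u|\le\sqrt2$ and $|\sum_ku_k|\le2$, so the denominator is $2$ and no clipping occurs.
\end{proof}

The families of hard patterns that we need have a monotone structure.

\begin{definition}[Block]
Let $B\ge1$. A \emph{$B$-block} is a list of $M\ge2$ triples $(a^i,r^i,v^i)$ of vectors on $\X'$ with the following properties.
\begin{enumerate}
\item Each $a^i$ is a member of $A$ multiplied by a number in $[0,1]$.
\item For each $x$, there are a nondecreasing $1$-Lipschitz function $\varphi_x$ and a nondecreasing odd function $\psi_x:\R\to[-1,1]$ such that $r^i(x)=\varphi_x(a^i(x))$ and $v^i(x)=\psi_x(r^i(x))$ for all $i$.
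\item We have $\ip{r^i}{v^i}\le B\Delta$ for all $i$, and $\ip{r^i-r^k}{v^i-v^k}\ge\Delta$ for all $i\ne k$.
\end{enumerate}
\end{definition}

For two triples $(a,r,v)$ and $(a',r',v')$ of a block, we have $rv\ge0$ pointwise, and also
\begin{equation}\label{eq:mono}
0\le(r-r')(v-v')\le(a-a')(v-v'),\qquad(r-r')(v-v')\le2(rv+r'v').
\end{equation}
The last inequality holds because $(|r|-|r'|)(|v|-|v'|)\ge0$ implies $|r||v'|+|r'||v|\le rv+r'v'$.

\begin{lemma}\label{lem:mu}
For every $B\ge1$ there is a distribution $\mu$ of full support on $\X'$ such that every $B$-block satisfies
\[
\log M\le10^4Bn\cdot\frac1M\sum_{i=1}^M\E_{x\sim\mu}[v^i(x)^2].
\]
\end{lemma}

\begin{proof}
We may assume that some $B$-block exists. Define the \emph{profile} of a block to be the function $x\mapsto\sum_iv^i(x)^2/(M\log M)$. We claim that every finite convex combination $\pi$ of profiles satisfies
\begin{equation}\label{eq:claim}
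\kappa:=\max_x\pi(x)\ge\frac1{4800Bn}.
\end{equation}
Profiles lie in a bounded subset of $\R^{\X'}$, so their closed convex hull is compact. Given the claim, the minimax theorem provides a distribution under which every profile has mean at least $1/(4800Bn)$. Averaging it with the uniform distribution proves the lemma.

To prove the claim, let $\pi$ give weight $\beta_b$ to the profile of block $b$, which has size $M_b$. Note that $\kappa>0$. Put $\eps=1/(320B)$.

\emph{Hiding many patterns.}
Choose an integer $J$ so large that the numbers $q_b=\eps\beta_b/(\kappa J\log M_b)$ sum to at most $1$. Draw independent vectors $V_1,\dots,V_J$ as follows. With probability $q_b$, the vector $V_j$ has \emph{type} $b$ and equals $\sigma_jv^{I_j}$, where $I_j$ is a uniform index in block $b$. With the remaining probability, $V_j=0$. Then for every $x$,
\begin{equation}\label{eq:energy}
\sum_j\E[V_j(x)^2]=\eps\pi(x)/\kappa\le\eps.
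\end{equation}
Let $\theta(x)=\frac14\Phi(V_1(x),\dots,V_J(x))$, and define $\theta^{-j}$ in the same way with $V_j$ replaced by $0$. Draw a transcript $T\sim P_\theta$.

\emph{The audit gathers little information in total.}
By Lemma~\ref{lem:phi}(b), $\sum_j(\theta(x)-\theta^{-j}(x))^2\le1$ for every $x$ and every outcome. Since the audit makes at most $n$ queries, \eqref{eq:kl} gives
\begin{equation}\label{eq:upper}
\sum_{j=1}^J\KL(P_\theta\,\|\,P_{\theta^{-j}})\le6n.
\end{equation}

\emph{The audit must gather information about each pattern.}
Fix $j$, and condition on $V_j$ having type $b$. Let $W$ consist of $\sigma_j$ and all $V_k$ with $k\ne j$. Call $x$ \emph{crowded} if $|\sum_{k\ne j}V_k(x)|>1$ or $\sum_{k\ne j}V_k(x)^2>1$. The $V_k$ are independent and centered, so by \eqref{eq:energy} each $x$ is crowded with probability at most $2\eps$. Call an index $i$ of the block \emph{clear} if
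\[
\sum_{x\text{ crowded}}r^i(x)v^i(x)\le\Delta/8.
\]
Both notions depend only on $W$. By Markov's inequality, each index fails to be clear with probability at most $16\eps B=1/20$.

Given $W$, let $\theta^i$ be the value of $\theta$ when $I_j=i$. Take distinct clear indices $i$ and $k$. By Lemma~\ref{lem:phi}(a), $\sigma_j\theta^i(x)$ is a nondecreasing function of $a^i(x)$. So every coordinate contributes a nonnegative term to $\sigma_j\ip{a^i-a^k}{\theta^i-\theta^k}$. At a point that is not crowded, Lemma~\ref{lem:phi}(c) gives $\sigma_j(\theta^i-\theta^k)=(v^i-v^k)/8$. Using \eqref{eq:mono}, we obtain
\begin{align*}
2\norm{\theta^i-\theta^k}_\C\ge\sigma_j\ip{a^i-a^k}{\theta^i-\theta^k}
&\ge\frac18\sum_{x\text{ not crowded}}(r^i(x)-r^k(x))(v^i(x)-v^k(x))\\
&\ge\frac18\left(\Delta-2\left(\frac\Delta8+\frac\Delta8\right)\right)=\frac\Delta{16}.
\end{align*}
Thus the vectors $y_{\theta^i}$ for clear $i$ are at distance at least $\Delta/32$ from each other.

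Given $(T,W)$, guess that $I_j$ is the clear index $i$ that minimizes $\norm{f-y_{\theta^i}}_\C$, or guess arbitrarily if no index is clear. The guess is correct when $I_j$ is clear and $\norm{f-y_\theta}_\C<\Delta/64$. By Lemma~\ref{lem:noise} and Markov's inequality, it is wrong with probability at most $1/20+320\alpha/\Delta=1/10$. The index $I_j$ is uniform and independent of $W$, and the binary entropy of $1/10$ is less than $0.33$. So Fano's inequality gives
\[
\mathrm I(I_j;T\mid W)\ge0.9\log M_b-0.33\ge0.4\log M_b.
\]
Mutual information is at most the average divergence to any reference law that does not depend on the index. Since $\theta^{-j}$ is a function of $W$,
\[
\E\big[\KL(P_\theta\,\|\,P_{\theta^{-j}})\bigm|V_j\text{ has type }b\big]\ge0.4\log M_b.
\]

Multiply by $q_b$, sum over $b$ and $j$, and compare with \eqref{eq:upper}:
\[
6n\ge0.4\,J\sum_bq_b\log M_b=0.4\,\eps/\kappa.
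\]
Hence $\kappa\ge\eps/(15n)$, which is \eqref{eq:claim}.
\end{proof}

\subsection{The weights}

Fix a real number $R\ge2$, put $B=8R$, and let $\mu$ be given by Lemma~\ref{lem:mu}. Write $(g,g')_\mu=\E_\mu[gg']$ and $\norm{g}_\mu^2=(g,g)_\mu$. Define scales
\[
t_0=10^4Bn\Delta,\qquad t_\ell=t_0/R^\ell,
\]
and let $L$ be the least integer with $t_L\le\Delta$. Then $L=O(1+\log n/\log R)$.

\begin{lemma}\label{lem:chain}
For each $a\in A$ there are functions $w_{a,0},\dots,w_{a,L-1}$ on $\X'$ such that
\begin{enumerate}
\item[(a)] $\E_\mu|a/\mu-\sum_\ell w_{a,\ell}|\le(8L+2)\Delta$;
\item[(b)] $|w_{a,\ell}|\le t_\ell$ pointwise, and $\norm{w_{a,\ell}}_\mu^2\le32t_\ell\Delta$;
\item[(c)] for each $\ell$, the set $\{w_{a,\ell}:a\in A\}$ has at most $\exp(306R^{\ell+4})$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t>0$, let $h_t(g)=(g,\clip(g/t))_\mu=\E_\mu\min\{g^2/t,|g|\}$. Comparing integrands pointwise gives
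\begin{equation}\label{eq:huber}
\norm{\clip_tg}_\mu^2\le t\,h_t(g),\qquad\E_\mu|g-\clip_tg|\le h_t(g),\qquad h_t(g)\le\norm{g}_\mu^2/t.
\end{equation}
We also need the following inequality for real numbers $r,r'$, where $v=\clip(r/t)$ and $v'=\clip(r'/t)$:
\begin{equation}\label{eq:point}
rv'\ge\tfrac12rv-2(r-r')(v-v').
\end{equation}
To check it, assume by symmetry that $r\ge0$. It is clear if $v'\ge v/2$. Otherwise $v'<v/2\le\clip(r/(2t))$, so $r'<r/2$. Then $2(r-r')(v-v')\ge rv-rv'$, and \eqref{eq:point} follows.

\emph{The first scale.}
We claim that $h_{t_0}(a/\mu)<\Delta$ for every $a\in A$. If not, choose $\lambda\in(0,1]$ with $h_{t_0}(\lambda a/\mu)=\Delta$, and let $v=\clip(\lambda a/(t_0\mu))$. The triples $(0,0,0)$ and $(\lambda a,\lambda a,v)$ form a $B$-block, and $\norm{v}_\mu^2\le\Delta/t_0$. Lemma~\ref{lem:mu} then gives $\log2\le1/2$, which is false. Set $g_{a,0}=\clip_{t_0}(a/\mu)$.

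\emph{The invariant.}
We run stages $\ell=0,\dots,L-1$, while refining a partition of $A$ that starts with a single cell. At the start of stage $\ell$, the following statements hold.
\begin{itemize}
\item Each $a$ has a target $g_{a,\ell}$ with $|g_{a,\ell}|\le t_\ell$ and $\norm{g_{a,\ell}}_\mu^2\le8t_\ell\Delta$.
\item The value $g_{a,\ell}(x)$ is obtained from $a(x)/\mu(x)$ by a nondecreasing $1$-Lipschitz function that depends only on $x$ and on the cell of $a$.
\end{itemize}
Both hold for $\ell=0$, by the claim and \eqref{eq:huber}.

\emph{One stage.}
Write $t=t_\ell$ and $t'=t_{\ell+1}$. Each cell carries a function $w$, initially $0$. For $a$ in the cell, put
\[
r_a=g_{a,\ell}-w,\qquad v_a=\clip(r_a/t').
\]
We will see that $\norm{r_a}_\mu$ never increases. Hence, by \eqref{eq:huber}, throughout the stage
\begin{equation}\label{eq:bounds}
\norm{r_a}_\mu^2\le Bt'\Delta,\qquad h_{t'}(r_a)\le B\Delta,\qquad\norm{v_a}_\mu^2\le B\Delta/t'.
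\end{equation}
All cells begin the stage unfinished. In each round, we do the following in every unfinished cell.
\begin{enumerate}
\item Move all $a$ with $h_{t'}(r_a)\le8\Delta$ into a finished cell, which keeps the current $w$.
\item Among the others, choose a maximal set $N$ such that $(r_a-r_{a'},v_a-v_{a'})_\mu\ge\Delta$ for all distinct $a,a'\in N$.
\item Assign each remaining $a$ to some $a'\in N$ with $(r_a-r_{a'},v_a-v_{a'})_\mu<\Delta$. This is possible by maximality. The vectors assigned to $a'$ form a new cell, which carries $\clip_t(w+\eta v_{a'})$, where $\eta=2t'/B$.
\end{enumerate}

If $|N|\ge2$, the triples $(a,\mu r_a,v_a)$ for $a\in N$ form a $B$-block. Indeed, $w$ is common to the cell, so the invariant shows that $\mu(x)r_a(x)$ is a nondecreasing $1$-Lipschitz function of $a(x)$. We take $\psi_x(u)=\clip(u/(t'\mu(x)))$, and the third property follows from \eqref{eq:bounds} and the choice of $N$. Lemma~\ref{lem:mu} now gives
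\[
\log|N|\le10^4Bn\cdot B\Delta/t'=Bt_0/t'=8R^{\ell+2}.
\]
So a round multiplies the number of cells by at most $1+\exp(8R^{\ell+2})\le\exp(9R^{\ell+2})$.

If $a$ is assigned to $a'$, then \eqref{eq:point} gives $(r_a,v_{a'})_\mu\ge\frac12h_{t'}(r_a)-2\Delta\ge2\Delta$. Since $|g_{a,\ell}|\le t$, clipping to $[-t,t]$ does not increase the distance to $g_{a,\ell}$. So the update reduces $\norm{r_a}_\mu^2$ by at least
\[
4\eta\Delta-\eta^2B\Delta/t'=4t'\Delta/B.
\]
By \eqref{eq:bounds}, each $a$ is updated at most $B^2/4=16R^2$ times. Thus all cells are finished within $17R^2$ rounds.

At that point, let $w_{a,\ell}$ be the function carried by the cell of $a$, and set $g_{a,\ell+1}=\clip_{t'}(r_a)$. Since $h_{t'}(r_a)\le8\Delta$, \eqref{eq:huber} gives the first part of the invariant for the next stage, as well as
\begin{equation}\label{eq:drop}
\E_\mu|g_{a,\ell}-w_{a,\ell}-g_{a,\ell+1}|\le8\Delta.
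\end{equation}
The second part of the invariant holds because translations and clippings are nondecreasing and $1$-Lipschitz.

\emph{Conclusion.}
Part (a) follows by summing \eqref{eq:drop} and using $\E_\mu|a/\mu-g_{a,0}|\le\Delta$ and $|g_{a,L}|\le\Delta$. Part (b) follows from the clipping and from $w_{a,\ell}=g_{a,\ell}-r_a$. For part (c), stage $k$ multiplies the number of cells by at most $\exp(153R^{k+4})$, and $\sum_{k\le\ell}R^{k+4}\le2R^{\ell+4}$.
\end{proof}

\subsection{Sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s=m-2n\ge n$ and $R=2(s/n)^{1/5}\ge2$. Use the set $H$ of Lemma~\ref{lem:noise}, the distribution $\mu$ above, and the functions $w_a=\sum_\ell w_{a,\ell}$. This benchmark has size at most $m$. By Lemma~\ref{lem:chain}(a), the first term of its width is $O(L\Delta)$.

For the second term, we use the maximal form of Bernstein's inequality \cite[Chapter~2]{blm}. For a family of at most $e^k$ functions, where $k\ge1$, with $|w|\le t$ and $\norm{w}_\mu^2\le\tau$, it states that
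\[
\E\max_w\Big|\frac1s\sum_{j=1}^s\sigma_jw(x_j)\Big|=O\left(\sqrt{\frac{\tau k}s}+\frac{tk}s\right).
\]
At scale $\ell$, take $t=t_\ell$, $\tau=32t_\ell\Delta$ and $k=306R^{\ell+4}$. Then
\[
\frac{tk}s=\frac{306R^4t_0}s=O\left(\frac{R^5n\Delta}s\right)=O(\Delta),
\]
so each scale contributes $O(\Delta)$. The width is therefore $O(L\Delta)=O(L\alpha)$. Finally, $R^5=32s/n\ge m/n$, and so
\[
L=O\left(1+\frac{\log n}{\log(m/n)}\right)=O\left(\frac{\log m}{\log(m/n)}\right).\qedhere
\]
\end{proof}

\section{The advantage of two rounds}\label{app:gap}

Here we prove Theorem~\ref{thm:gap}. The construction has new parameters: integers $L\ge2$ and $b\ge1$, and an even integer $R\ge2$. For $\ell=1,\dots,L$, put
\[
n_\ell=R^{L-\ell},\qquad k_\ell=bR^{\ell+1},\qquad Z_\ell=[n_1]\times\dots\times[n_{\ell-1}].
\]
We call the elements of $Z_\ell$ \emph{names}; the set $Z_1$ contains only the empty name. Note that $n_\ell k_\ell=bR^{L+1}$ and $|Z_\ell|\le R^{L^2}$.

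Level $\ell$ has $n_\ell$ disjoint \emph{districts} $(\ell,i)$, each a copy of $[k_\ell]^{Z_\ell}$. Thus an individual $x$ at level $\ell$ has one symbol $x_z\in[k_\ell]$ for each name $z\in Z_\ell$. The distribution $\D$ gives all districts the same mass and is uniform within each.

A group is specified by a path $p\in[n_1]\times\dots\times[n_L]$ and by sets $T_\ell\subseteq[k_\ell]$ of size $k_\ell/2$. Writing $p_{<\ell}=(p_1,\dots,p_{\ell-1})\in Z_\ell$, the group is
\[
S(p,T)=\bigcup_{\ell=1}^L\{x\text{ in district }(\ell,p_\ell):x_{p_{<\ell}}\in T_\ell\}.
\]
It contains half of one district at each level, so all groups have the same mass.

\begin{lemma}\label{lem:fixed}
If $m\le bR^{L+1}/4$, then $\fx_m\ge1/4$.
\end{lemma}

\begin{proof}
Split each $[k_\ell]$ into pairs. Choose $p$ uniformly, and form each $T_\ell$ by choosing one symbol from every pair, independently and uniformly. Let $S=S(p,T)$, let $S'$ be the group with the same path and the complementary sets, and let $y=\chi_S$.

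Condition on $p$ and on the coins of a nonadaptive audit. Call a pair at level $\ell$ \emph{touched} if it contains $x_{p_{<\ell}}$ for some queried $x$ in district $(\ell,p_\ell)$. The output $f$ is independent of the choices made in untouched pairs. Let $F_\ell(u)$ be the mean of $f$ over the members of this district with $x_{p_{<\ell}}=u$. Then
\[
\E_{x\sim S}f-\E_{x\sim S'}f=\frac1L\sum_{\ell=1}^L\frac2{k_\ell}\sum_{\text{pairs }\{u,u'\}}\big(F_\ell(u)-F_\ell(u')\big),
\]
where $u$ denotes the member of the pair that lies in $T_\ell$. The difference for an untouched pair has mean zero, and the difference for a touched pair is at most $1$.

The queries are independent of $p$, so the expected number of touched pairs at level $\ell$ is at most $m/n_\ell$. The displayed quantity therefore has expectation at most $2m/(bR^{L+1})\le1/2$. Since $y=1$ on $S$ and $y=0$ on $S'$, the biases on these two groups have expected sum at least $1/2$. The larger of them has expectation at least $1/4$.
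\end{proof}

\begin{lemma}\label{lem:two}
There is a two-round audit with error at most $11/L$ that reads at most $C_0L^7bR^L\log R$ labels, where $C_0\ge1$ is universal.
\end{lemma}

\begin{proof}
Put $\delta=1/L$. Within a district, let $\nu$ be the mean of $y$, and for each name $z$ let $V_z=\Var(\E[y\mid x_z])$. The coordinates $x_z$ are independent, so the functions $\E[y\mid x_z]-\nu$ are projections of $y$ onto mutually orthogonal subspaces. Hence $\sum_zV_z\le1$.

\emph{First round.}
In a district at level $\ell$, label $s$ independent uniform individuals $x^1,\dots,x^s$. For each name $z$, form
\[
U_z=\binom s2^{-1}\sum_{i<j}k_\ell\,y(x^i)\,y(x^j)\,\mathbf 1[x^i_z=x^j_z].
\]
Then $\E U_z=V_z+\nu^2$. Each summand has second moment at most $k_\ell$, and its conditional mean given either individual lies in $[0,1]$. So $\Var U_z\le4/s+4k_\ell/s^2$. By Chebyshev's inequality, $s=O(L^4\sqrt{k_\ell})$ suffices for $U_z$ to be within $\delta^2/3$ of its mean with probability $0.9$. The same holds for the empirical estimate of $\nu$.

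Repeat this $O(L^2\log R)$ times and take medians. There are at most $2R^{L-1}$ districts, with at most $R^{L^2}$ names each. So with probability at least $1-1/(2L)$, we obtain in every district an estimate $\hat\nu\in[0,1]$ with $|\hat\nu-\nu|\le\delta^2/3$, and estimates $\hat V_z$ with $|\hat V_z-V_z|\le\delta^2$ for all $z$. Since $k_\ell\ge R^2$, we have $n_\ell\sqrt{k_\ell}\le n_\ell k_\ell/R=bR^L$. The round therefore reads $O(L^7bR^L\log R)$ labels.

In each district, \emph{flag} the names with $\hat V_z>2\delta^2$. If the estimates are accurate, then unflagged names have $V_z\le3\delta^2$ and flagged names have $V_z>\delta^2$. In that case at most $L^2$ names are flagged in each district. If some district has more, stop and output the constant $1/2$.

\emph{Second round.}
Consider each district at each level $\ell$, each of its flagged names $(p_1,\dots,p_{\ell-1})$, and each $j<\ell$. Label $s=O(k_jL^4\log R)$ independent uniform individuals in district $(j,p_j)$, and estimate the vector
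\[
\big(\E[y\cdot\mathbf 1[x_{p_{<j}}=u]]\big)_{u\in[k_j]}
\]
by its empirical version, where the expectation is within that district. Each coordinate of the estimate has variance at most $1/(k_js)$, so the expected $\ell_1$ error is at most $\sqrt{k_j/s}\le\delta/2$. Changing one individual changes this error by at most $2/s$. By McDiarmid's inequality, the error exceeds $\delta$ with probability at most $\exp(-s\delta^2/8)$. There are at most $2L^3R^{L-1}$ such estimates, so with probability at least $1-1/(2L)$ all have error at most $\delta$. Since $n_\ell\sum_{j<\ell}k_j\le2bR^L$, this round also reads $O(L^7bR^L\log R)$ labels.

\emph{Estimating every group.}
Suppose that both rounds are accurate. The mean of $y$ on $S(p,T)$ is $(2/L)\sum_\ell Y_\ell$, where $Y_\ell\in[0,1/2]$ is the mean of $y\cdot\mathbf 1[x_{p_{<\ell}}\in T_\ell]$ in district $(\ell,p_\ell)$. Let $\ell^*$ be the largest $\ell$ such that $p_{<\ell}$ is flagged in district $(\ell,p_\ell)$, or $0$ if there is none.
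\begin{itemize}
\item For $\ell>\ell^*$, estimate $Y_\ell$ by $\hat\nu/2$. By Cauchy--Schwarz, $|Y_\ell-\nu/2|\le\sqrt3\delta$, so the error is at most $2\delta$.
\item For $\ell=\ell^*$, the same estimate has error at most $1/2$.
\item For $\ell<\ell^*$, the flagged name $p_{<\ell^*}$ led the second round to examine coordinate $p_{<\ell}$ of district $(\ell,p_\ell)$. This gives $Y_\ell$ with error at most $\delta$.
\end{itemize}
So every group mean is estimated to within $(2/L)(2\delta L+1/2)=5/L$. The audit outputs the $f\in[0,1]^\X$ that best fits these estimates, which has bias at most $10/L$. The bias never exceeds $1$, and the rounds fail with total probability at most $1/L$. The error is therefore at most $11/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $R$ be the least even integer that is at least $5C_0(m/n)\log^8m$, and let $L=\lfloor\log m/\log R\rfloor-1$. Since $m\ge3n$, we have $\log R=O(\log((m/n)\log m))$. So it suffices to give an example with $\fx_m\ge1/4$ and a two-round audit with $n$ labels and error at most $22\log R/\log m$.

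Suppose $L\ge2$. Then $R^{L+1}\le m$, so $b=\lceil4m/R^{L+1}\rceil$ satisfies $4m\le bR^{L+1}\le5m$. Lemma~\ref{lem:fixed} gives $\fx_m\ge1/4$. Both $L$ and $\log R$ are at most $\log m$, so the audit of Lemma~\ref{lem:two} reads at most $5C_0m\log^8m/R\le n$ labels. Since $\log m/\log R\le L+2\le2L$, its error is at most $22\log R/\log m$.

If $L<2$, then $\log R/\log m>1/3$. In this case, take $m+1$ individuals of equal mass, each forming its own group. Under uniformly random labels, an individual who is not queried has expected bias $1/2$, so $\fx_m\ge1/2$. The constant predictor $1/2$ reads no labels and has error $1/2\le22\log R/\log m$.
\end{proof}

\end{document}
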